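# The probability of error of the stochastic mesh estimator without assumptions on the likelihood ratios

Claude

*Autonomous unpublished manuscript*

The stochastic mesh of Broadie and Glasserman (2004) prices a Bermudan option by reweighting $b$ simulated paths with likelihood ratios. The known error bounds deteriorate with the size of these ratios. For the stratified (average-density) mesh, we derive bounds that hold in every Markov model with transition densities and non-negative payoffs. If the payoffs are bounded by $K$, the square root of the estimate misses the square root of the price by $\varepsilon$ or more with probability at most $\exp(-b\varepsilon^2/(2K)+o(b))$. The likelihood ratios, the dimension and the number of exercise opportunities affect only the $o(b)$ term, which is absent for errors on the low side. For square-integrable payoffs, we bound the variance by a multiple of $1/b$ that depends only on payoff moments and, polynomially, on the number of exercise opportunities. If there are no ties between exercising and continuing, and immediate exercise is not optimal, we also obtain a central limit theorem about the mean. An example shows that the variance at finite $b$ can grow with the number of exercise opportunities.

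## 1 Introduction

Options that combine early exercise with several sources of uncertainty are usually priced by simulation. The stochastic mesh is one of the few simulation methods that converge without a choice of basis functions. It generates $b$ paths over $T$ stages and estimates each continuation value by weighting all the points of the next stage with likelihood ratios. Such ratios can be extremely variable in high dimensions or over short time steps, and one expects the estimator to inherit their variability.

The existing theory reflects this expectation. Broadie and Glasserman (2004) showed that the estimator is biased high and converges under moment conditions. They recommended the stratified implementation, which avoids a build-up of variance for European options. Avramidis and Matzinger (2004) bounded its probability of an error of order $b^{-\gamma}$, for $\gamma<1/4$, by a multiple of $Cb^{-1+4\gamma}$, where $C$ bounds fourth moments involving ratios of transition densities.

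Del Moral *et al.* (2011) and Del Moral, Hu and Oudjane (2010) obtained $L^p$ bounds and exponential inequalities for mesh-type schemes. The constants in the latter paper are sums over the stages and involve suprema of ratios of transition densities. Belomestny, Kaledin and Schoenmakers (2020) bounded the mean absolute error of a truncated mesh through the second moment of a likelihood ratio. Related work treats exercise rules (Agarwal and Juneja, 2013), Hörmander diffusions (Kusuoka and Morimoto, 2014) and two-stage risk measurement (Feng, Liu and Zhang, 2022).

The experiments of Avramidis and Matzinger suggest that this theory misses something. In their Table 1, with initial price 90, $\sqrt b$ times the relative bias ranges from about 2.5 to 16. Meanwhile $\sqrt b$ times the relative standard error stays between 0.9 and 1.4. Yet, as we show in Section 4, their constant $C$ is infinite in all their test problems. We therefore ask: can the standard error of the mesh estimator, and the rate at which its probability of error decays, be bounded without any reference to the likelihood ratios?

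In this paper we show that they can. Our main result, Theorem 1, gives an exponential rate for bounded payoffs that does not involve the dynamics or $T$. Its constant is within a factor of two of the best possible. On the low side the bound holds at every $b$, so a single mesh yields a rigorous upper confidence limit for the price. Theorem 2 bounds the fluctuations about the mean at every $b$. Theorem 3 identifies their limit when there are no ties and immediate exercise is not optimal. To our knowledge, these are the first such results for the Bermudan mesh estimator that require nothing of the transition densities beyond their existence. They do not say that the bias is small at any given $b$.

Section 2 fixes the notation. The theorems and their proofs are in Section 3. Section 4 examines the standard test problems and an unfavorable example, and Section 5 concludes.

## 2 Background

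### 2.1 Bermudan option pricing

Let $S_0=x_0,S_1,\dots,S_T$ be a Markov chain in $\mathbb R^d$. We assume that it has finite, jointly measurable transition densities $f_t(x,y)$ with respect to a $\sigma$-finite Borel measure $dy$. The discounted payoffs $h(t,x)$ are non-negative, and each $h(t,S_t)$ is integrable. The option value satisfies $q(T,x)=h(T,x)$ and, for $t<T$,

$$q(t,x)=\max\{h(t,x),c(t,x)\},\qquad c(t,x)=\mathrm E[q(t+1,S_{t+1})\mid S_t=x].$$

We write $q=q(0,x_0)$ and exclude the trivial case $q=0$.

A *rule* $D$ is a sequence of Borel sets $D_0,\dots,D_T$ with $D_T=\mathbb R^d$. Given a rule, let $H_t$ be the payoff at the first stage $s\ge t$ with $S_s\in D_s$. Then $\mathrm E[H_0]\le q$, with equality for the *optimal rule* $D_t=\{x:h(t,x)\ge c(t,x)\}$, $t<T$. We let $m$ denote $\mathrm E[H_0^2]$ under the optimal rule.

### 2.2 The stochastic mesh method

Generate independent paths $(S_t^i)_{0\le t\le T}$ for $i\in I=\{1,\dots,b\}$. The stratified implementation uses

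$$g_{t+1}(y)=\frac1b\sum_{k}f_t(S_t^k,y),\qquad w_t(i,y)=\frac{f_t(S_t^i,y)}{b\,g_{t+1}(y)},\qquad W_t(i,j)=w_t(i,S_{t+1}^j),$$

with $w_t(i,y)=1/b$ where $g_{t+1}(y)=0$. These are the balance-heuristic weights of Veach and Guibas (1995). The mesh recursion is

$$V_T^i=h(T,S_T^i),\qquad C_t^i=\sum_jW_t(i,j)V_{t+1}^j,\qquad V_t^i=\max\{h(t,S_t^i),C_t^i\}.$$

The *mesh estimator* is the common value of the $V_0^i$, namely

$$\hat q=\max\{h(0,x_0),F/b\},\qquad F:=\sum_iV_1^i.$$

The mesh can also evaluate a given rule. Put $U_t^i=h(t,S_t^i)$ if $S_t^i\in D_t$, and $U_t^i=\sum_jW_t(i,j)U_{t+1}^j$ otherwise. Let $L_D$ be the common value of the $U_0^i$. By induction $U_t^i\le V_t^i$, so $L_D\le\hat q$.

## 3 Convergence results

Let $\mathcal F_t$ be generated by the mesh points up to stage $t$, and let $\mathrm E_t$ denote expectation conditional on $\mathcal F_t$. Given $\mathcal F_t$, the points $S_{t+1}^j$ are independent, with densities $f_t(S_t^j,\cdot)$. The definition of the weights gives, for $\varphi\ge0$,

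$$\sum_iw_t(i,y)=1,\qquad \mathrm E_t\sum_jW_t(i,j)\varphi(S_{t+1}^j)=\int f_t(S_t^i,y)\varphi(y)\,dy.\tag{1}$$

The first identity makes $W_t$ non-expansive in $\ell^1$, a fact exploited by Belomestny, Kaledin and Schoenmakers (2020).

**THEOREM 1** *Let $\varepsilon>0$.*

*(a) If $m<\infty$, then for every $b$,*

$$P\{\hat q\le q-\varepsilon\}\le\exp\Big(-\frac{b\varepsilon^2}{8m}\Big).$$

*(b) If $h\le K$, then for every $b$,*

$$P\{\sqrt{\hat q}\le\sqrt q-\varepsilon\}\le\exp\Big(-\frac{b\varepsilon^2}{2K}\Big).$$

*(c) If $h\le K$, then with the model and $T$ held fixed,*

$$\limsup_{b\to\infty}\frac1b\log P\big\{|\sqrt{\hat q}-\sqrt q|\ge\varepsilon\big\}\le-\frac{\varepsilon^2}{2K}.$$

**PROOF** We first bound the Laplace transform of $L_D$ in a way that loses nothing as the stages accumulate. We then compare $\hat q$ with finitely many of the $L_D$.

The one-step ingredient is the following lemma. After a change of measure, it is the inequality behind the $k$-sample tests of Turner, Ly and Grünwald (2022).

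**LEMMA 1** *Let $a_1(y),\dots,a_b(y)$ be positive finite functions, possibly depending on $\mathcal F_t$, and let $\bar a(y)=\sum_iw_t(i,y)a_i(y)$. Then*

$$\mathrm E_t\prod_j\frac{a_j(S_{t+1}^j)}{\bar a(S_{t+1}^j)}\le1.$$

**PROOF** The factors are conditionally independent. Their conditional means add up to

$$\int\frac{\sum_jf_t(S_t^j,y)a_j(y)}{\bar a(y)}\,dy=\int b\,g_{t+1}(y)\,dy=b.$$

By the arithmetic–geometric mean inequality, the product of the means is at most one. □

Let $J=(-\infty,0]$, or $J=(-\infty,1/K)$ when $h\le K$. Fix a rule, and for $\lambda\in J$ put

$$\Psi_t(\lambda,x)=\mathrm E\Big[\frac1{1-\lambda H_t}\,\Big|\,S_t=x\Big].$$

**CLAIM 1** For all $\mathcal F_t$-measurable $\lambda_1,\dots,\lambda_b\in J$,

$$\mathrm E_t\exp\Big(\frac12\sum_i\lambda_iU_t^i\Big)\le\prod_i\Psi_t(\lambda_i,S_t^i)^{1/2}.\tag{2}$$

**PROOF OF CLAIM 1** For a positive random variable $Z$ with $\mathrm E[1/Z]<\infty$, the Cauchy–Schwarz inequality gives $1/\mathrm E[1/Z]=\min\{\mathrm E[Z\rho^2]:\mathrm E\rho=1\}$. Hence $1/\Psi_t(\lambda,x)$ is concave in $\lambda$.

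We use backward induction. For $t=T$, (2) follows from $e^z\le1/(1-z)$ for $z<1$. For $t<T$, set

$$\mu_i=\lambda_i\mathbf 1\{S_t^i\notin D_t\},\qquad \bar\mu(y)=\sum_iw_t(i,y)\mu_i\in J,\qquad a_i(y)=1/\Psi_{t+1}(\mu_i,y).$$

Then $\sum_i\mu_iU_t^i=\sum_j\bar\mu(S_{t+1}^j)U_{t+1}^j$. Concavity gives $\Psi_{t+1}(\bar\mu(y),y)\le1/\bar a(y)$. Therefore

$$\begin{aligned}
\mathrm E_t\exp\Big(\frac12\sum_i\mu_iU_t^i\Big)&\le\mathrm E_t\prod_j\bar a(S_{t+1}^j)^{-1/2}\\
&\le\Big(\mathrm E_t\prod_j\frac{a_j(S_{t+1}^j)}{\bar a(S_{t+1}^j)}\Big)^{1/2}\Big(\mathrm E_t\prod_j\frac1{a_j(S_{t+1}^j)}\Big)^{1/2}\\
&\le\prod_j\big(\mathrm E_t\Psi_{t+1}(\mu_j,S_{t+1}^j)\big)^{1/2}=\prod_{j:\,S_t^j\notin D_t}\Psi_t(\lambda_j,S_t^j)^{1/2}.
\end{aligned}$$

The first step is the induction hypothesis and the second is Cauchy–Schwarz. The third uses Lemma 1 and conditional independence. Each index with $S_t^i\in D_t$ contributes the $\mathcal F_t$-measurable factor $e^{\lambda_ih(t,S_t^i)/2}\le\Psi_t(\lambda_i,S_t^i)^{1/2}$. This proves (2). □

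Taking $t=0$ and all $\lambda_i$ equal, we obtain

$$\mathrm E\,e^{\lambda bL_D/2}\le\Big(\mathrm E\frac1{1-\lambda H_0}\Big)^{b/2},\qquad\lambda\in J.\tag{3}$$

In words, $L_D$ obeys the Chernoff bounds of an average of $b/2$ independent copies of $H_0$, each multiplied by an independent unit exponential variable.

For (a), take the optimal rule and use $1/(1+z)\le1-z+z^2$ for $z\ge0$. With $\lambda=-s<0$, Markov's inequality gives $P\{L_D\le q-\varepsilon\}\le\exp(\frac b2(-s\varepsilon+s^2m))$. Choose $s=\varepsilon/(2m)$ and recall that $\hat q\ge L_D$.

For (b) and (c), rescale so that $K=1$. By convexity, $1/(1-\lambda z)\le1+\lambda z/(1-\lambda)$ for $0\le z\le1$ and $\lambda<1$. Thus the right side of (3) is at most $\exp(\frac b2\lambda\mathrm E[H_0]/(1-\lambda))$. For $a>0$, the choice $\lambda=1-\sqrt{q/a}$ gives $\lambda a-\lambda q/(1-\lambda)=(\sqrt a-\sqrt q)^2$.

For $a<q$ and the optimal rule, Markov's inequality now proves (b), the case $a=0$ following by a limit. For $a>q$ and any rule, it gives

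$$P\{L_D\ge a\}\le\exp\big(-b(\sqrt a-\sqrt q)^2/2\big).\tag{4}$$

**CLAIM 2** Let $h\le1$ and $\delta,M>0$. There is a finite family $\mathcal R$ of rules, not depending on $b$, such that

$$P\Big\{\hat q>\max_{D\in\mathcal R}L_D+\delta\Big\}\le T^2e^{-Mb}.$$

**PROOF OF CLAIM 2** Fix $\eta>0$. For each $t<T$, choose a finite Borel partition of $\mathbb R^d$, a function $\tilde h(t,x)$ and probability densities $\tilde f_t(x,\cdot)$. We require $\tilde h$ and $\tilde f_t$ to be constant in $x$ on each cell, with $|h-\tilde h|\le\eta$ and

$$\mathrm E\,\Delta_t(S_t)\le\eta,\qquad\Delta_t(x):=\frac12\int|f_t(x,y)-\tilde f_t(x,y)|\,dy\le1.$$

This is possible because $L^1(dy)$ is separable. Assign $x$ to the first member of a dense sequence of densities lying within $\eta$ of $f_t(x,\cdot)$. Merge a tail of the resulting cells having probability at most $\eta/2$, and refine according to the value of $h$.

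Let $\mathcal R$ consist of the rules whose sets are unions of cells. Build weights $\tilde w_t,\tilde W_t$ from $\tilde f_t$ and the original mesh points, and put

$$\tilde C_t^i=\sum_j\tilde W_t(i,j)V_{t+1}^j,\qquad e_t^j=\frac12\sum_i|W_t(i,j)-\tilde W_t(i,j)|\le1.$$

Both $\tilde C_t^i$ and $\tilde h(t,S_t^i)$ depend on $i$ only through the cell of $S_t^i$. So, for each realization, some rule in $\mathcal R$ exercises before $T$ at exactly those mesh points where $\tilde h\ge\tilde C$. Let $U$ denote its mesh values.

Where this rule exercises, $V_t^i-U_t^i=(C_t^i-h(t,S_t^i))^+$. Elsewhere,

$$V_t^i-U_t^i=(h(t,S_t^i)-C_t^i)^++\sum_jW_t(i,j)(V_{t+1}^j-U_{t+1}^j).$$

In both cases the positive part is at most $\eta+|C_t^i-\tilde C_t^i|$. Summing over $i$, using (1) and iterating, we get

$$b\Big(\hat q-\max_{D\in\mathcal R}L_D\Big)\le T\eta b+2\sum_{t<T}\sum_je_t^jV_{t+1}^j\le T\eta b+2\sum_{0\le t<r\le T}Z_{t,r}.\tag{5}$$

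Here $Z_{t,r}$ is the sum of the entries of the row vector $e_tW_{t+1}\cdots W_{r-1}$, an empty product being the identity. The last step used $V_t\le\mathbf 1+W_tV_{t+1}$.

The entries of that row vector lie in $[0,1]$ and are independent given $\mathcal F_{r-1}$. For $r\ge t+2$, (1) gives $\mathrm E_{r-1}Z_{t,r}=Z_{t,r-1}$. Put $Z_{t,t}=\sum_i\Delta_t(S_t^i)$. Writing $f_i=f_t(S_t^i,y)$, $\tilde f_i=\tilde f_t(S_t^i,y)$ and $\tilde w_i=\tilde w_t(i,y)$, we also have

$$\mathrm E_tZ_{t,t+1}=\frac12\int\sum_i\Big|f_i-\tilde w_i\sum_kf_k\Big|\,dy\le\frac12\int\Big(\sum_i|f_i-\tilde f_i|+\Big|\sum_k(\tilde f_k-f_k)\Big|\Big)dy\le2Z_{t,t}.$$

A sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathrm Ee^{sZ}\le\exp((e^s-1)\mathrm EZ)$. Let $\Lambda$ be the $(T+1)$-fold iterate of $s\mapsto2(e^s-1)$. Conditioning one stage at a time gives $\mathrm Ee^{sZ_{t,r}}\le e^{\Lambda(s)\eta b}$ for $s>0$. Hence

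$$P\Big\{Z_{t,r}>\frac{\delta b}{4T^2}\Big\}\le\exp\Big(-b\Big(\frac{s\delta}{4T^2}-\Lambda(s)\eta\Big)\Big).$$

Take $s=4T^2(M+1)/\delta$, and then $\eta\le\min\{1/\Lambda(s),\delta/(2T)\}$. The last sum in (5) has at most $T^2$ terms, so the claim follows. □

By (4) and Claim 2, whenever $a-\delta>q$,

$$P\{\hat q\ge a\}\le T^2e^{-Mb}+|\mathcal R|\exp\big(-b(\sqrt{a-\delta}-\sqrt q)^2/2\big).$$

Take $a=(\sqrt q+\varepsilon)^2$ and pass to the exponential rate as $b\to\infty$. Then let $M\to\infty$ and $\delta\to0$. Together with (b), this proves (c) and Theorem 1. □

The constant $1/2$ in (b) and (c) cannot be replaced by a number greater than one. Take $T=K=1$, $h(0,x_0)=0$, a Bernoulli payoff of small mean $q$, and $\varepsilon=\sqrt q$. Then $P\{\hat q=0\}=(1-\varepsilon^2)^b$.

Part (b) also shows that

$$\Big(\sqrt{\hat q}+\sqrt{2K\log(1/\alpha)/b}\Big)^2$$

is an upper confidence limit for $q$ at level $1-\alpha$, for every $b$ and without replications.

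We next bound the fluctuations on both sides of the mean.

**THEOREM 2** *For every $b$,*

$$\operatorname{Var}(\hat q)\le\frac4b\Big(\sum_{t=1}^Tt\,\|h(t,S_t)\|_2\Big)^2.\tag{6}$$

*If $h\le K$, then $\operatorname{Var}(\hat q)\le40K^2\min\{T,T^3/b\}$ and, for every $z>0$,*

$$P\Big\{|\hat q-\mathrm E\hat q|>36KT^{3/2}\Big(\sqrt{\frac zb}+\frac zb\Big)\Big\}\le2e^{-z}.\tag{7}$$

**PROOF** Let $A^k=\sum_{t=1}^TV_t^k$. Delete a set $N\subset I$ of paths, let $R=I\setminus N$, and mark with a prime the quantities computed from the remaining paths alone.

**CLAIM 3** Almost surely, $|F-F'|\le\sum_{k\in N}A^k$ for all $N\subset I$.

**PROOF OF CLAIM 3** If $N=I$, then $F'=0$ and the claim is clear. Otherwise, since $f_t(S_t^j,S_{t+1}^j)>0$ almost surely, we have $W_t(i,j)=(1-\rho_j)W_t'(i,j)$ for $i,j\in R$, where $\rho_j=\sum_{k\in N}W_t(k,j)$. For $i\in R$, this gives

$$C_t^i-C_t'^{\,i}=\sum_{j\in R}W_t'(i,j)\big(V_{t+1}^j-V_{t+1}'^{\,j}-\rho_jV_{t+1}^j\big)+\sum_{k\in N}W_t(i,k)V_{t+1}^k.$$

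Moreover, $V_t^i-V_t'^{\,i}=\chi_t^i(C_t^i-C_t'^{\,i})$, where

$$\chi_t^i=\int_0^1\mathbf 1\{sC_t^i+(1-s)C_t'^{\,i}>h(t,S_t^i)\}\,ds.$$

For $j\in R$, define $\hat u_1^j=1$ and $\hat u_{t+1}^j=\sum_{i\in R}\hat u_t^i\chi_t^iW_t'(i,j)$. These numbers lie in $[0,1]$. Telescoping $\sum_{i\in R}\hat u_t^i(V_t^i-V_t'^{\,i})$, which vanishes at $t=T$, yields

$$F-F'=\sum_{k\in N}\Big[V_1^k+\sum_{t=1}^{T-1}\Big(V_{t+1}^k\sum_{i\in R}\hat u_t^i\chi_t^iW_t(i,k)-\sum_{j\in R}W_t(k,j)\hat u_{t+1}^jV_{t+1}^j\Big)\Big].\tag{8}$$

In the inner parentheses, the first term lies in $[0,V_{t+1}^k]$ and the subtracted term lies in $[0,V_t^k]$. □

Let $U$ correspond to the European rule that exercises at a fixed stage $r\ge t$. By (1), $\mathrm EU_t^k=\mathrm Eh(r,S_r)$. Apply (2) with $\lambda_k=-s$ and the other $\lambda_i$ zero. Using $\sqrt{1+x}\le1+x/2$, we find

$$\mathrm E\big[e^{-sU_t^k/2}-1+sU_t^k/2\big]\le\frac{s^2}2\,\mathrm Eh^2(r,S_r).$$

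Divide by $s^2$ and let $s\downarrow0$. Fatou's lemma gives $\|U_t^k\|_2\le2\|h(r,S_r)\|_2$. Since $V_t^k$ is at most the sum of these European values over $r\ge t$,

$$\|A^k\|_2\le2\sum_{r=1}^Tr\,\|h(r,S_r)\|_2.\tag{9}$$

The Efron–Stein inequality states that $\operatorname{Var}(F)\le\sum_k\mathrm E(F-F_k)^2$ whenever each $F_k$ is a function of the paths other than $k$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). As $\hat q$ is a 1-Lipschitz function of $F/b$, Claim 3 gives

$$\operatorname{Var}(\hat q)\le\mathrm E[(A^1)^2]/b.\tag{10}$$

This proves (6). For the rest of the proof, rescale so that $K=1$.

**CLAIM 4** For constants $\mu_i\in[0,1)$ and every $t$,

$$\mathrm E\exp\Big(\sum_i\frac{\mu_iV_t^i}{3\sqrt T}\Big)\le\prod_i\frac1{1-\mu_i}.$$

**PROOF OF CLAIM 4** Put $\theta=\sqrt T$. Raising the payoffs raises $V$, so we may take $h=1$ before $T$ and $h=\theta$ at $T$. Let

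$$\theta_t=\theta+2(T-t)/\theta\le3\sqrt T,\qquad\alpha_t(\lambda)=\min\{1-\theta\lambda,\,1-\theta_t\lambda\}.$$

The function $\alpha_t$ is concave and positive for $\lambda<1/\theta_t$. We show by backward induction that, for $\mathcal F_t$-measurable $\lambda_i<1/\theta_t$ of either sign,

$$\mathrm E_t\exp\Big(\sum_i\lambda_iV_t^i\Big)\le\prod_i\frac1{\alpha_t(\lambda_i)}.\tag{11}$$

This holds at $T$. If it holds at $t+1$, then concavity and Lemma 1, with $a_i=\alpha_{t+1}(\lambda_i)$, give

$$\mathrm E_t\exp\Big(\sum_i\lambda_iC_t^i\Big)\le\prod_i\frac1{\alpha_{t+1}(\lambda_i)}.\tag{12}$$

For $x\ge0$ we have $e^{\lambda\max\{1,x\}}\le e^{\lambda x}+\lambda^+e^\lambda e^{-x}$, because $(1-x)^+\le e^{-x}$. Apply this to each $C_t^i$, expand the product, and use (12) with some of the $\lambda_i$ replaced by $-1$. The left side of (11) is then at most

$$\prod_i\Big(\frac1{\alpha_{t+1}(\lambda_i)}+\frac{\lambda_i^+e^{\lambda_i}}{1+\theta}\Big).$$

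If $\lambda_i\le0$, the factor equals $1/\alpha_t(\lambda_i)$. If $\lambda_i>0$, then $e^{\lambda_i}\le e^{1/\theta}\le2(1+1/\theta)$. The factor is therefore at most $(1-\theta_{t+1}\lambda_i)^{-1}+2\lambda_i/\theta\le(1-\theta_t\lambda_i)^{-1}$. This proves (11) and the claim. □

Set $B^k=A^k/(3T^{3/2})$. Hölder's inequality over the $T$ stages gives

$$\mathrm E\exp\Big(\sum_k\mu_kB^k\Big)\le\prod_k\frac1{1-\mu_k},\qquad\mu_k\in[0,1).\tag{13}$$

Since $x^2\le16e^{-2}e^{x/2}$ for $x\ge0$, both $B^1$ and $\hat q/(3\sqrt T)$ have second moment at most $32e^{-2}<40/9$. With (10), this proves the second variance bound.

For (7) we use the coupling of Marton (1996), which we recall. Let $P=\nu^{\otimes b}$ be the law of the paths. Let $Q$ be $P$ conditioned on an event of probability $e^{-\kappa}>0$. Under $Q$, let $r_k$ be the conditional density of path $k$ given the preceding paths, with respect to $\nu$.

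Draw pairs of paths $(X_k,Y_k)$ successively from the maximal coupling of $\nu$ and $r_k\nu$, where $r_k$ is conditioned on $Y_1,\dots,Y_{k-1}$. Then $X\sim P$, $Y\sim Q$, and

$$\begin{aligned}
\pi_k&:=\Pr(X_k\ne Y_k\mid X)=\mathrm E[(1-r_k(X_k))^+\mid X_1,\dots,X_k],\\
\pi_k'&:=\Pr(X_k\ne Y_k\mid Y)=(1-1/r_k(Y_k))^+.
\end{aligned}$$

Taylor's formula gives $(r-1)^2/\max\{1,r\}\le2(r\log r-r+1)$. By Jensen's inequality and the chain rule for relative entropy, $\mathrm E\sum_k(\pi_k^2+\pi_k'^{\,2})\le2\kappa$.

Let $G=b\hat q/(3T^{3/2})$. Deleting the paths on which $X$ and $Y$ differ leaves the same mesh in both cases. Claim 3 therefore gives

$$|\mathrm E_QG-\mathrm EG|\le\mathrm E\sum_k\big(\pi_kB^k(X)+\pi_k'B^k(Y)\big).$$

For $\eta>0$, put $\phi(x)=\min\{\eta x^2/4,x\}$ and $\Phi=\sum_k\phi(B^k)$. For $0\le\pi\le1$ and $x\ge0$,

$$\pi x\le\pi^2/\eta+\phi(x),\qquad e^{\phi(x)/4}\le1+\eta(x/4)^2e^{x/4}\le1+\eta e^{x/2}.$$

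Expanding the product and using (13), we get $\mathrm Ee^{\Phi/4}\le(1+2\eta)^b$. Jensen's inequality then gives $\mathrm E\Phi\le8\eta b$ and $\mathrm E_Q\Phi\le8\eta b+4\kappa$. Consequently,

$$|\mathrm E_QG-\mathrm EG|\le\inf_{\eta>0}\big(2\kappa/\eta+16\eta b+4\kappa\big)\le12(\sqrt{b\kappa}+\kappa).$$

If we condition on either of the events $\pm(G-\mathrm EG)>12(\sqrt{bz}+z)$, this forces $\kappa\ge z$. This proves (7) and Theorem 2. □

**COROLLARY 1** *Suppose that the payoffs are square integrable and $\mathrm E\hat q-q=O(b^{-1/2})$. Both hold under conditions (5)–(8) of Avramidis and Matzinger (2004). Then, for $\delta>0$ and $0<\gamma<1/2$,*

$$P\{|\hat q-q|>\delta b^{-\gamma}\}=O(b^{-1+2\gamma}).$$

*If also $h\le K$, this probability is at most $2\exp(-\delta^2b^{1-2\gamma}/(1300K^2T^3))$ for all large $b$.*

**PROOF** The bounds follow from (6) and (7), since the bias is $o(b^{-\gamma})$. The cited conditions include fourth moments of the payoffs, so it remains to check that they control the bias. Put $\bar c_t^{\,i}=\sum_jW_t(i,j)q(t+1,S_{t+1}^j)$. The $\ell^1$ property in (1) gives

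$$\mathrm E|\hat q-q|\le\sum_{t<T}\mathrm E|\bar c_t^{\,1}-c(t,S_t^1)|.$$

Claims 2 and 3 and Lemma 2 of that paper show that $\mathrm E(\bar c_t^{\,1}-c(t,S_t^1))^4=O(b^{-2})$ under those conditions. □

The range of $\gamma$ cannot be extended. For $T=1$ and $h(0,x_0)=0$, the estimator is an ordinary sample mean. The same example shows that the range $\gamma<5/8$ stated in Theorem 2 of Avramidis and Matzinger (2004) is too large.

Our last theorem removes $T$ from the bound on the standard error in the limit. Let $u_0=1$ and

$$u_{t+1}(y)=\mathrm E\big[u_t(S_t)\mathbf 1\{h(t,S_t)<c(t,S_t)\}\mid S_{t+1}=y\big].$$

Thus $u_t(y)$ is the probability, given $S_t=y$, that the optimal rule has not exercised before $t$.

**THEOREM 3** *Suppose that the payoffs are square integrable, that $h(0,x_0)<c(0,x_0)$, and that $P\{h(t,S_t)=c(t,S_t)\}=0$ for $0<t<T$. As $b\to\infty$ with the model fixed, $\sqrt b(\hat q-\mathrm E\hat q)$ converges in distribution to $N(0,\sigma^2)$ and $b\operatorname{Var}(\hat q)\to\sigma^2$, where*

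$$\sigma^2=\sum_{t=1}^T\mathrm E\operatorname{Var}\big(u_t(S_t)q(t,S_t)\mid S_{t-1}\big),\qquad\sigma\le\sqrt m+\sqrt{m-q^2}.$$

For comparison, plain simulation with the optimal rule known in advance has standard deviation $\sqrt{m-q^2}$ per path.

**PROOF** Take the paths from one infinite sequence. We will pass to the limit in (8), using the following law of large numbers for the weights.

**CLAIM 5** Let $\varphi$ be bounded, and let $\xi^1,\dots,\xi^b$ be arbitrary random variables, bounded uniformly in $b$.

(i) If $b^{-1}\sum_i\mathrm E|\xi^i-\varphi(S_t^i)|\to0$, then

$$\max_j\mathrm E\Big|\sum_i\xi^iW_t(i,j)-\mathrm E[\varphi(S_t^j)\mid S_{t+1}^j]\Big|\to0.$$

(ii) If $b^{-1}\sum_j\mathrm E|\xi^j-\varphi(S_{t+1}^j)|\to0$, then

$$\max_i\mathrm E\Big|\sum_jW_t(i,j)\xi^j-\mathrm E[\varphi(S_{t+1}^i)\mid S_t^i]\Big|\to0.$$

**PROOF OF CLAIM 5** Let $p(y)=\mathrm Ef_t(S_t,y)$. Put $\ell(i,j)=f_t(S_t^i,S_{t+1}^j)/p(S_{t+1}^j)$ for $i\ne j$, and $\ell(i,i)=0$. By the strong law, $W_t(2,2)\to0$ and $bW_t(1,2)\to\ell(1,2)$ almost surely.

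By symmetry and (1), $(b-1)\mathrm EW_t(1,2)\le1=\mathrm E\ell(1,2)$. Scheffé's lemma therefore gives convergence in $L^1$. So the sum of $|W_t(i,j)-\ell(i,j)/b|$ along any row or column has a mean that tends to zero, and we may replace $W_t$ by $\ell/b$.

Truncating the integrable variable $\ell$ shows that we may also replace the $\xi$'s by the values of $\varphi$. Both assertions then follow from the $L^1$ law of large numbers, applied conditionally on path $j$ in (i) and on path $i$ in (ii). □

Suppose that $\zeta^1,\dots,\zeta^b\ge0$ are permuted along with the paths. Then symmetry and (1) give

$$\mathrm E\sum_jW_t(1,j)\zeta^j=\mathrm E\zeta^1.\tag{14}$$

Take $\zeta^j=|V_{t+1}^j-\min\{q(t+1,S_{t+1}^j),n\}|$, apply Claim 5(ii) to the truncated function, and let $n\to\infty$. Backward induction shows that $C_t^1\to c(t,S_t^1)$ and $V_t^1\to q(t,S_t^1)$ in $L^1$.

Now delete $N=\{1\}$. The preceding limits hold in both meshes. Since there are no ties,

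$$\max_{i\in R}\mathrm E\big|\chi_t^i-\mathbf 1\{h(t,S_t^i)<c(t,S_t^i)\}\big|\to0.$$

Forward induction, with Claim 5(i) applied to the smaller mesh, gives $b^{-1}\sum_{i\in R}\mathrm E|\hat u_t^i-u_t(S_t^i)|\to0$.

Apply Claim 5(i) to the first inner sum in (8). Apply Claim 5(ii) to the second, after the same truncation through (14). It follows that $F-F'\to\psi(S^1)$ in probability, where

$$\psi(S)=q_1+\sum_{t=2}^T\big(u_tq_t-\mathrm E[u_tq_t\mid S_{t-1}]\big).$$

Here and below, $u_t$ and $q_t$ abbreviate $u_t(S_t)$ and $q(t,S_t)$. Orthogonality of martingale differences gives $\operatorname{Var}\psi(S)=\sigma^2$.

The convergence also holds in $L^2$. Indeed, $|F-F'|\le A^1$, and $A^1$ is subadditive in the payoff. The part due to $\min\{h,n\}$ has an exponential moment bounded uniformly in $b$, by (13). The part due to $(h-n)^+$ is uniformly small in $L^2$ for large $n$, by (9). Hence $(F-F')^2$ is uniformly integrable.

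The Efron–Stein inequality now gives

$$\operatorname{Var}\Big(F-\sum_k\psi(S^k)\Big)\le b\,\mathrm E\big(F-F'-\psi(S^1)\big)^2=o(b).$$

This proves both limits with $F/b$ in place of $\hat q$, and shows that $(F-\mathrm EF)^2/b$ is uniformly integrable. Since $F/b\to c(0,x_0)>h(0,x_0)$ in $L^1$, for large $b$ we have

$$0\le\sqrt b\,(\hat q-F/b)\le b^{-1/2}|F-\mathrm EF|\,\mathbf 1\{F/b<h(0,x_0)\}.$$

The right side tends to zero in $L^2$, so both limits hold for $\hat q$.

It remains to bound $\sigma$. Under the optimal rule, put

$$m_t=\mathrm E[H_t^2\mid S_t],\qquad d_t=m_t-q_t^2\ge0,\qquad v_t=u_t\mathbf 1\{h(t,S_t)<c(t,S_t)\}.$$

Then $u_{t+1}=\mathrm E[v_t\mid S_{t+1}]$. Where $v_t>0$, we also have $q_t=\mathrm E[q_{t+1}\mid S_t]$ and $m_t=\mathrm E[m_{t+1}\mid S_t]$. Since $v_tq_t$ is a function of $S_t$,

$$\sigma^2\le\sum_{t<T}\mathrm E\big[\big((u_{t+1}-v_t)q_{t+1}+v_t(q_{t+1}-q_t)\big)^2\big].$$

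The two parts satisfy

$$\begin{aligned}
\mathrm E[(u_{t+1}-v_t)^2q_{t+1}^2]&\le\mathrm E[(v_t^2-u_{t+1}^2)m_{t+1}]\le\mathrm E[u_t^2m_t]-\mathrm E[u_{t+1}^2m_{t+1}],\\
\mathrm E[v_t^2(q_{t+1}-q_t)^2]&=\mathrm E[v_t^2(d_t-d_{t+1})]\le\mathrm E[u_t^2d_t]-\mathrm E[u_{t+1}^2d_{t+1}].
\end{aligned}$$

These bounds telescope to at most $m$ and $m-q^2$, respectively. Minkowski's inequality completes the proof of Theorem 3. □

## 4 Performance on examples

The test problems of Avramidis and Matzinger (2004) use independent geometric Brownian motions with equally spaced stages and $T\ge2$. Normalize the log-prices to have standard normal increments, and let $\Gamma\sim N(0,2I_d)$ be the difference between two paths at stage one. Then

$$\mathrm E\Big[\frac{f_1^4(S_1^1,S_2^2)}{f_1^4(S_1^2,S_2^2)}\Big]=\mathrm E\,e^{6|\Gamma|^2}=\infty,$$

so their condition (7) fails.

Theorem 1(a) and the variance bound (6) apply to all of these problems. For the put, Theorems 1 and 2 apply in full, with $K$ the strike price.

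Theorem 3 applies whenever immediate exercise is not optimal. Indeed, $c(t,\cdot)$ is positive and real analytic in the log-prices. The payoff agrees piecewise with finitely many analytic functions, each of which is non-positive somewhere. Ties therefore occur only on a null set.

The next example concerns a riskless claim. It shows that neither Theorem 1(c) nor the bound on $\sigma$ extends to every $b$.

**PROPOSITION 1** *There is a $T_0$ such that, for all $T\ge T_0$ and $b\ge2$, some finite-state model (depending on $b$ and $T$) with $h\equiv1$, and hence $q=1$, satisfies*

$$\mathrm E\hat q\ge\frac{\sqrt T}{108},\qquad\operatorname{Var}(\hat q)\ge\frac T{2000\,b}.$$

**PROOF** At stage one, each path draws a uniform *label* in $\{1,\dots,b\}$ and an independent uniform *color* in $\{0,1\}$. It keeps both thereafter. The state also contains a bit, drawn afresh and uniformly at each odd stage. From an odd stage to the next stage, a 0 stays 0, and a 1 becomes 0 with probability $\beta=T^{-1/2}$.

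For $t\ge1$, the weights between paths that differ in label or color vanish. Consider a label carried by exactly two paths, and let $\Sigma_t$ be the sum of their values $V_t^i$. If their colors differ, then $\Sigma_1=2$. If their colors agree, (1) gives

$$\Sigma_t=\Sigma_{t+1}+\sum_i(1-C_t^i)^+,$$

the sum being over the two paths.

In the second case, call an odd stage $t<T$ *active* if the two bits differ at $t$ and are both 0 at $t+1$. The number $n$ of active stages is binomial with parameters $\lfloor T/2\rfloor$ and $\beta/2$. At an active stage, the path with bit 1 has continuation estimate $\beta\Sigma_{t+1}/(1+\beta)$. Hence $\Sigma_t\ge\Sigma_{t+1}+1/2$ unless $\Sigma_{t+1}>1/(2\beta)$. It follows that

$$\Sigma_1\ge\tfrac12\min\{\sqrt T,n\}.$$

Since $n/\sqrt T\to1/4$ in probability, the mean of $\Sigma_1$ given equal colors is at least $2+\sqrt T/9$ for all large $T$, whatever $b$ is.

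Averaging over the colors, such a label contributes to $F$ a term with mean at least $\sqrt T/18$ and variance at least $T/324$. Given the labels of all paths, the contributions of different labels are independent and non-negative. The expected number of labels carried by exactly two paths is $(b/2)(1-1/b)^{b-1}\ge b/6$. As $\hat q=F/b$, both bounds follow, the second by the law of total variance. □

## 5 Conclusion

For the stratified mesh, variable likelihood ratios can produce a large bias, but they cannot make the standard error arbitrarily large. With square-integrable payoffs, the variance is bounded in terms of $b$, $T$ and the payoff moments alone. With bounded payoffs, the probability of a fixed error eventually decays exponentially in every model, at a rate bounded below independently of the dynamics and of $T$. This supports the emphasis on bias reduction in practical implementations.

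One question is not settled here. For payoffs in $[0,1]$, $b\ge2$ and large $T$, the worst-case variance lies between $T/(2000b)$ and $40\min\{T,T^3/b\}$. These bounds determine its order in $b$ for fixed $T$, and its order in $T$ for fixed $b$. We have not determined the joint order.
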